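# ON THE OPTIMAL ERROR EXPONENT OF LINKAGE-BASED HIERARCHICAL CLUSTERING UNDER THE KOLMOGOROV-SMIRNOV DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the best worst-case error exponent of linkage-based hierarchical clustering for independent sequences from unknown continuous distributions. Let $\Delta$ be the gap between the inter-cluster and intra-cluster Kolmogorov-Smirnov distances. Wang, Liu and Chen obtained the exponent $\Delta^2/8$ for a large class of linkages. We characterize the optimal exponent exactly and prove that average linkage attains it, for all cluster sizes, separations and thresholds. Finite-sample bounds are also derived for single, complete, weighted and average linkage. With large clusters and the best threshold, their exponents tend to $6-4\sqrt2$, $2/5$, $3/7$ and $4/9$ times $\Delta^2$, respectively, and each constant is sharp for small distances. A two-stage algorithm reaches the constant $1/2$, which no algorithm can improve.

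***Index Terms*—** Kolmogorov-Smirnov distance, hierarchical clustering, average linkage, error exponent, minimax optimality.

## 1. INTRODUCTION

In applications such as image retrieval and market segmentation, each object to be clustered is a sequence of observations. This paper considers sequences drawn from unknown continuous distributions. Distributions in one cluster are within Kolmogorov-Smirnov (KS) distance $d_L$ of each other, distributions in different clusters are at least $d_H=d_L+\Delta$ apart, and the number of clusters is unknown.

Both partitional and hierarchical methods have been analyzed for this problem. For k-medoids, the error exponent is at least $\Delta^2/8$ [2]. Hierarchical agglomerative clustering (HAC) includes single linkage (SLINK), complete linkage (CLINK), weighted linkage (WPGMA) and average linkage (UPGMA), all instances of the Lance-Williams dissimilarity (LWD) update [3]. For such algorithms with threshold $d_{th}$, and $M$ sequences of large length $n$, Wang, Liu and Chen [1, Thm. 4.1] proved
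$$P_e\le 4M^5e^{-n(d_H-d_{th})^2/2}+4M^4e^{-n(d_{th}-d_L)^2/2}. \tag{1}$$
The best threshold again gives $\Delta^2/8$. Inserting the two-sample inequality of Underwood and Paillusson [4] into their argument gives $\Delta^2/4$. In another direction, Singh, Rajagopalan and Bhashyam [5] weakened the separation condition for SLINK.

These analyses treat one pair of sequences at a time. Their exponents do not benefit from large clusters, and they leave open which linkage is best. Related work includes the deterministic stability conditions for average linkage of Balcan, Blum and Vempala [6], and the comparison of tree-building methods under random noise by Gascuel and Steel [7].

Our main result is that UPGMA has the best worst-case exponent of all linkages, together with a variational formula for that exponent. We also replace (1) by an explicit bound that depends on the linkage and the cluster sizes. For UPGMA its exponent approaches $4\Delta^2/9$, which is $32/9$ times that of (1).

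Section 2 describes the model, and Section 3 identifies the ways in which HAC can fail. Section 4 contains the error bounds and their converses. Section 5 evaluates the exponents.

## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Preliminaries of KS distance

For distributions with c.d.f.s $F_p$ and $F_q$, let $d_{KS}(p,q)=\sup_a|F_p(a)-F_q(a)|$. Let $\hat p_1,\dots,\hat p_M$ be the empirical distributions of mutually independent sequences, the $i$-th consisting of $n$ i.i.d. samples from a continuous $p_i$. Our bounds use the independence across sequences, which a pairwise union bound such as (1) does not require.

We need two published results. The first is the Dvoretzky-Kiefer-Wolfowitz-Massart inequality [8]:
$$P\big(d_{KS}(\hat p_i,p_i)>x\big)\le 2e^{-2nx^2}. \tag{2}$$

The second is Sanov's theorem for independent samples [9]. For $q=(q_1,\dots,q_M)$, let $I(q)=\sum_iD(q_i\|p_i)$, where $D$ is the relative entropy. For a measurable set $\Gamma$ of tuples, all limit points of $-\frac1n\log P(\hat p\in\Gamma)$ lie between the infima of $I$ over the weak closure and the weak interior of $\Gamma$.

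If $I(q)<\infty$, each $q_i$ is continuous, so weak convergence to $q_i$ implies uniform convergence of the c.d.f.s. Pairwise KS distances are therefore weakly continuous at every such $q$.

### 2.2. Clustering Problem

The indices $1,\dots,M$ are partitioned into true clusters $\mathcal P_1,\dots,\mathcal P_K$ of sizes $M_1,\dots,M_K$, with $K\ge2$. Fix $0\le d_L<d_{th}<d_H\le1$. An *instance* is a tuple of continuous distributions with $d_{KS}(p_i,p_j)\le d_L$ within each true cluster and $d_{KS}(p_i,p_j)\ge d_H$ across true clusters. Put
$$\Delta=d_H-d_L,\qquad u=d_{th}-d_L,\qquad v=d_H-d_{th}.$$

Let $P_e$ be the probability that the output differs from the true partition. The *worst-case exponent* of an algorithm is
$$E=\inf_{\text{instances}}\ \liminf_{n\to\infty}-\frac1n\log P_e .$$

### 2.3. Additional Notations

Write $d_{ij}=d_{KS}(\hat p_i,\hat p_j)$ and $\epsilon_i=d_{KS}(\hat p_i,p_i)$. By the triangle inequality,
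$$|d_{ij}-d_{KS}(p_i,p_j)|\le\epsilon_i+\epsilon_j. \tag{3}$$
For an index set $C$, let $\|C\|_s$ be the Euclidean norm of the $s$ largest $\epsilon_i$ with $i\in C$.

For $|\theta|\le\frac12$, let $\pi_\theta$ have density $\frac12+\theta$ on $[-1,0]$ and $\frac12-\theta$ on $(0,1]$. Then $d_{KS}(\pi_\theta,\pi_{\theta'})=|\theta-\theta'|$.

## 3. HAC ALGORITHMS WITH LWD UPDATE

HAC starts from singletons with dissimilarities $d_{ij}$. It merges a closest pair of clusters as long as their dissimilarity is at most $d_{th}$. Ties are broken arbitrarily. The updates considered in [1] are
$$d(C_1\cup C_2,C_3)=\alpha_1d(C_1,C_3)+\alpha_2d(C_2,C_3)+\gamma|d(C_1,C_3)-d(C_2,C_3)|,$$
where $\alpha_1+\alpha_2=1$ and $|\gamma|\le\min\{\alpha_1,\alpha_2\}$. By induction, they satisfy
$$\min_{i\in C,j\in C'}d_{ij}\le d(C,C')\le\max_{i\in C,j\in C'}d_{ij}. \tag{4}$$
Here a *linkage* is any rule satisfying (4). Such rules are called bracketed in [10].

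SLINK, CLINK and UPGMA use the minimum, maximum and mean of $d_{ij}$ over $C\times C'$. WPGMA uses $\sum 2^{-h_i-h_j}d_{ij}$, where $h_i$ is the depth of $i$ in the merge tree of its cluster.

A *pattern* consists of two different true clusters divided into blocks, $\mathcal P_k=A\sqcup A'$ and $\mathcal P_l=B\sqcup B'$, with $A$ and $B$ nonempty. We attach to it triples $(\ell,r,r')$ measuring the distances from $A$ to $B$, from $A$ to $A'$, and from $B$ to $B'$. An entry involving an empty block is $+\infty$. A triple is *critical* if one of the following holds:

- (i) $A'\ne\emptyset$ and $r\ge d_{th}$;
- (ii) $A'=B'=\emptyset$ and $\ell\le d_{th}$;
- (iii) $A'\ne\emptyset$ and $\ell\le\min\{r,r'\}$.

It is *strictly critical* if the inequality is strict. Both properties persist when $\ell$ decreases or $r,r'$ increase.

**Proposition 1.** *The following hold for every linkage.*

*(a) If the output is wrong, there are an iteration and a pattern such that $A,B$ are current clusters, $A',B'$ are unions of current clusters, and*
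$$\Big(d(A,B),\ \min_{C\subseteq A'}d(A,C),\ \min_{C\subseteq B'}d(B,C)\Big)$$
*is critical. The minima range over current clusters.*

*(b) If $(\max_{A\times B}d_{ij},\ \min_{A\times A'}d_{ij},\ \min_{B\times B'}d_{ij})$ is strictly critical for some pattern, the output is wrong.*

*Proof.* (a) As in [6], consider the first merge across true clusters, and let it join $A$ and $B$. They form a closest pair and $d(A,B)\le d_{th}$. Thus (ii) or (iii) holds, possibly after exchanging their names. If there is no such merge, some true cluster is still split at termination, and (i) holds with $A$ one of its pieces.

(b) Suppose the output is correct, so that all merges occur inside true clusters. In case (i), the first merge joining a part of $A$ to a part of $A'$ exceeds the threshold, by (4). In case (ii), the algorithm cannot stop with $A$ and $B$ separate. In case (iii), consider the first merge joining a part of $A$ to a part of $A'$, or a part of $B$ to a part of $B'$. By (4), a current part of $A$ and a current part of $B$ are strictly closer. Each case is a contradiction. □

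## 4. LINKAGE-BASED ALGORITHMS

### 4.1. Explicit Error Bounds

Table 1 assigns to each cluster $C$ two summaries $e^\pm(C)$ of $(\epsilon_i)_{i\in C}$. It also defines two functions $\sigma^\pm$. Each is convex, is at most $1$, and equals $1$ at $s=1$.

**Table 1:** Error summaries of the four linkages

| | $e^+(C)$ | $e^-(C)$ | $\sigma^+(s)$ | $\sigma^-(s)$ |
|---|---|---|---|---|
| SLINK | min | max | $1/s$ | $1$ |
| CLINK | max | min | $1$ | $1/s$ |
| WPGMA | $\sum2^{-h_i}\epsilon_i$ | $\sum2^{-h_i}\epsilon_i$ | $(1+2\cdot4^{1-s})/3$ | $(1+2\cdot4^{1-s})/3$ |
| UPGMA | mean | mean | $1/s$ | $1/s$ |

**Proposition 2.** *For these linkages, let $C,C'\subseteq\mathcal P_k$ and $C''\subseteq\mathcal P_l$ be disjoint clusters, with $k\ne l$. Then*
$$d(C,C')\le d_L+e^+(C)+e^+(C'),\qquad d(C,C'')\ge d_H-e^-(C)-e^-(C''), \tag{5}$$
$$e^\pm(C)\le\sqrt{\sigma^\pm(s)}\,\|C\|_s\qquad(1\le s\le|C|). \tag{6}$$

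*Proof.* Substituting (3) into the definition of each linkage gives (5). For the maximum, (6) is immediate. The minimum and the mean are at most the mean of the $s$ largest entries, so Cauchy-Schwarz applies.

For WPGMA, we claim that deleting any $j<|C|$ leaves keeps weight at least $2^{-j}$. This is trivial for $j=0$. Otherwise, take a subtree of the root that contains an undeleted leaf. If it contains at most $j-1$ deleted leaves, it contributes at least $\frac12 2^{-(j-1)}$ by induction. If it contains all $j$, the other subtree contributes $\frac12$.

Order the errors in $C$ decreasingly. Summation by parts gives
$$e^\pm(C)\le\epsilon_{(s)}+\sum_{j<s}(1-2^{-j})(\epsilon_{(j)}-\epsilon_{(j+1)})=\sum_{j\le s}\omega_j\epsilon_{(j)},$$
where $\omega_j=2^{-j}$ for $j<s$ and $\omega_s=2^{1-s}$. Since $\sum\omega_j^2=(1+2\cdot4^{1-s})/3$, (6) follows. □

**Proposition 3.** *Let $Z_m$ be the sum of the $2m$ largest $\epsilon_i^2$, where $2m\le M$. For $b>0$,*
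$$P(2Z_m\ge b)\le4^m\binom M{2m}(1+nb)^{2m-1}e^{-nb}.$$

*Proof.* By (2), $2n\epsilon_i^2$ is stochastically dominated by a variable with density $2e^{-x}1\{x\ge\log2\}$. This is at most twice the standard exponential density. By independence, a sum over $2m$ fixed indices reaches $nb$ with probability at most $4^me^{-nb}\sum_{j<2m}(nb)^j/j!$. A union bound over the index sets completes the proof. □

**Theorem 4.1.** *For a linkage in Table 1 and any integer $2\le m\le\min_kM_k$, put $\rho=\sigma^+(m-1)$, $\tau=\sigma^-(m)$ and*
$$b=\min\left\{\frac{2u^2}{1+\rho},\ \frac{v^2}{\tau},\ \frac{2\Delta^2}{4+\rho+\tau},\ \frac{4\Delta^2}{9+\rho}\right\}. \tag{7}$$
*Then, for every instance and every $n\ge1$,*
$$P_e\le4^m\binom M{2m}(1+nb)^{2m-1}e^{-nb}. \tag{8}$$
*For an arbitrary linkage and arbitrary cluster sizes, (8) holds with $m=1$ and $b=\min\{u^2,v^2\}$.*

*Proof.* By Proposition 3, it suffices to show that an error implies $2Z_m\ge b$.

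Let $m=1$ and suppose $2Z_1<b$. Then $\epsilon_i+\epsilon_j<\min\{u,v\}$ for all $i\ne j$. By (3), the threshold separates the intra-cluster from the inter-cluster distances, so the output is correct by (4).

Now let $m\ge2$, and take the pattern of Proposition 1(a). If $A'$ is nonempty, give it a merge tree by joining its current clusters in any order. For all four linkages, $e^+(A')$ is at least the smallest $e^+(C)$ among these clusters. Treat $B'$ likewise. By (5), the triple
$$\big(d_H-e^-(A)-e^-(B),\ \ d_L+e^+(A)+e^+(A'),\ \ d_L+e^+(B)+e^+(B')\big) \tag{9}$$
is critical.

Put $z=\|\mathcal P_k\|_m$ and $z'=\|\mathcal P_l\|_m$. If $A'=\emptyset$, then $e^-(A)\le\sqrt\tau\,z$. Otherwise choose $1\le s\le|A|$ and $1\le s'\le|A'|$ with $s+s'=m$. Then $\|A\|_s^2+\|A'\|_{s'}^2\le z^2$, and convexity gives $\sigma^+(s)+\sigma^+(s')\le1+\rho$. By (6) and Cauchy-Schwarz, for $j=0,1,2$,
$$e^+(A)+je^-(A)+e^+(A')\le z\sqrt{\big(\sqrt{\sigma^+(s)}+j\big)^2+\sigma^+(s')}\le z\sqrt{(1+j)^2+\rho}.$$
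The same estimates hold for $B,B'$ with $z'$. Criticality of (9) therefore gives one of
$$\begin{aligned}
u&\le\sqrt{1+\rho}\,z&&\text{in case (i)},\\
v&\le\sqrt\tau\,(z+z')&&\text{in case (ii)},\\
\Delta&\le\sqrt{4+\rho}\,z+\sqrt\tau\,z'&&\text{in case (iii) with }B'=\emptyset,\\
2\Delta&\le\sqrt{9+\rho}\,(z+z')&&\text{in case (iii) with }B'\ne\emptyset.
\end{aligned}$$
The last line comes from adding $\ell\le r$ and $\ell\le r'$. By Cauchy-Schwarz, each line makes $2(z^2+z'^2)$ at least the corresponding term of (7). Finally, $z^2+z'^2\le Z_m$. □

The integer $m$ belongs to the analysis and may be optimized for each $n$. The choice $m=1$ recovers the exponent obtainable from [4]. Since $1+x\le2e^{x/2}$, it gives $P_e\le4M^2e^{-n\min\{u^2,v^2\}/2}$, so the optimized bound never exceeds (1). The gain in the exponent beyond [4] comes from $m\ge2$.

### 4.2. The Exact Optimal Exponent

Let $\mathcal R$ be the set of continuous, concave, nondecreasing functions on $[0,1]$ with $R(0)=0$ and $R(1)=1$. For $R,S\in\mathcal R$, define
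$$\begin{aligned}
H(R)&=\int_0^1R'(x)\log R'(x)\,dx,\\
U(R,S)&=\max_{0\le y\le1}\big\{R(y)+S(\min\{1,1+d_L-y\})\big\}-1,\\
L(R,S)&=1-\max_{0\le x\le1-d_H}\big\{R(x)+S(1-d_H-x)\big\}.
\end{aligned}$$
Given a pattern, assign a curve $R_C\in\mathcal R$ to each nonempty block $C$. The *cost* of the assignment is $\sum_C|C|H(R_C)$. Let $E^*$ be the infimum of the cost over all patterns and assignments for which
$$\big(L(R_A,R_B),\ U(R_A,R_{A'}),\ U(R_B,R_{B'})\big) \tag{10}$$
is critical.

Each curve matters at no more than two maximizing arguments. By Jensen's inequality it may be taken piecewise linear with at most three pieces, so the optimization is finite-dimensional.

**Proposition 4.** *On every instance, UPGMA satisfies $\liminf_n-\frac1n\log P_e\ge E^*$.*

*Proof.* For a tuple $q$, let $\bar d(C,C')$ be the mean of $d_{KS}(q_i,q_j)$ over $C\times C'$. Let $\Gamma$ be the set of tuples for which $(\bar d(A,B),\bar d(A,A'),\bar d(B,B'))$ is critical for some pattern.

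The mean distance to a union of clusters is a convex combination of the mean distances to those clusters. Hence, by Proposition 1(a), an error implies $\hat p\in\Gamma$. By Section 2.1, every point of the closure of $\Gamma$ with finite $I$ lies in $\Gamma$. It suffices to prove $I(q)\ge E^*$ for such a point.

We first pool each block into one curve. For a nonempty block $C$, let $J$ be uniform on $C$, let $X\sim p_J$, and put $W=(dq_J/dp_J)(X)$. Let $f$ be the nonincreasing function on $(0,1)$ that has the law of $W$ under Lebesgue measure, and set $R_C(x)=\int_0^xf$. Then $R_C\in\mathcal R$ and
$$|C|H(R_C)=|C|\,\mathbb E[W\log W]=\sum_{i\in C}D(q_i\|p_i).$$
The assignment thus costs at most $I(q)$. For measurable $\phi_i:\mathbb R\to[0,1]$, we have the Neyman-Pearson inequality
$$\frac1{|C|}\sum_{i\in C}\int\phi_i\,dq_i\le R_C\Big(\frac1{|C|}\sum_{i\in C}\int\phi_i\,dp_i\Big). \tag{11}$$
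It follows from $W\phi\le(W-t)^++t\phi$ and $R_C(x)=\inf_{t\ge0}\{\mathbb E(W-t)^++tx\}$.

For $(i,j)\in A\times A'$, choose a left or right half-line $S_{ij}$ with $q_i(S_{ij})-q_j(S_{ij})=d_{KS}(q_i,q_j)$. Let $y$ and $y'$ be the means of $p_i(S_{ij})$ and $p_j(S_{ij}^c)$ over these pairs. Then $y+y'\le1+d_L$. Apply (11) to $A$ with $\phi_i$ the mean of $1_{S_{ij}}$ over $j$, and to $A'$ with $\phi_j$ the mean of $1_{S_{ij}^c}$ over $i$. This gives
$$\bar d(A,A')\le R_A(y)+R_{A'}(y')-1\le U(R_A,R_{A'}).$$
Likewise, $\bar d(B,B')\le U(R_B,R_{B'})$.

For $(i,j)\in A\times B$, choose instead a half-line with $p_j(S_{ij})-p_i(S_{ij})\ge d_H$. The means $x$ and $x'$ of $p_i(S_{ij})$ and $p_j(S_{ij}^c)$ satisfy $x+x'\le1-d_H$. Since $d_{KS}(q_i,q_j)\ge1-q_i(S_{ij})-q_j(S_{ij}^c)$, (11) gives
$$\bar d(A,B)\ge1-R_A(x)-R_B(x')\ge L(R_A,R_B).$$
Thus (10) is critical, and $I(q)\ge E^*$. □

For the converse, we realize the curves by an instance in which all sequences of a block deviate in the same way.

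**Proposition 5.** *For every $\eta>0$, there is one instance on which every linkage satisfies $\limsup_n-\frac1n\log P_e\le E^*+\eta$.*

*Proof.* Assume $E^*<\infty$, and take a critical assignment of cost below $E^*+\eta/2$. Write $L=L(R_A,R_B)$.

*Step 1: making the inequalities strict.* Every curve lies above the identity, and $H$ is convex and vanishes at the identity. Mixing a curve with the identity therefore does not increase its cost.

Choose $w\in(0,\frac12]$ below all positive arguments used at a fixed choice of maximizers in (10). To *raise* $R$ means to replace it by $(1-\lambda)R+\lambda\min\{1,\cdot/w\}$ for a small $\lambda>0$. This adds at most $\lambda\log(1/w)$ to $H(R)$. At the chosen arguments, it lowers no value and strictly increases every value in $(0,1)$. There are three cases.

- Suppose (i) holds. If it holds with equality, the two values defining $U$ sum to $1+d_{th}$, so one of them is in $(0,1)$. Raising $R_A$ and $R_{A'}$ makes (i) strict.
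- Suppose (i) fails and $L>0$. Then $L\le d_{th}<1$, so one of the two values defining $L$ is in $(0,1)$. Raising $R_A$ and $R_B$ strictly decreases $L$, keeps it positive, and decreases neither $U$.
- Suppose (i) fails and $L\le0$. Mix $R_A$ and $R_B$ with the identity until $L=0$, which is possible because $L=d_H$ at the identity. Then raise the curves of the nonempty blocks among $A',B'$. Taking $y=\frac12$ shows that each $U$ is now positive.

Finally, mix every curve slightly with the identity. The curves are now strictly increasing, (10) is strictly critical, and the cost is below $E^*+\eta$. Moreover, $L\ge0$ unless (i) holds strictly.

*Step 2: constructing the instance.* Put $\check R(t)=1-R(1-t)$, and let $x$ attain the maximum in $L$. Let $G_A,G_B$ be the c.d.f.s supported on $[-1,1]$, continuous, and linear on each half, with
$$G_A(0)=R_A(x),\qquad G_B(0)=\check R_B(x+d_H).$$
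Their KS distance is $|L|$. With $V_T$ the uniform c.d.f. on an interval $T$, define for the nonempty blocks
$$\begin{aligned}
F_A&=R_A^{-1}\circ G_A,&F_{A'}&=(F_A-d_L)^++d_LV_{[1,2]},&G_{A'}&=\check R_{A'}\circ F_{A'},\\
F_B&=\check R_B^{-1}\circ G_B,&F_{B'}&=\min\{F_B,1-d_L\}+d_LV_{[-2,-1]},&G_{B'}&=R_{B'}\circ F_{B'}.
\end{aligned}$$
For $i$ in block $C$, let $p_i$ have c.d.f. $F_C$ and let $q_i$ have c.d.f. $G_C$. Give the remaining true clusters uniform distributions on disjoint intervals outside $[-2,2]$, with $q_i=p_i$.

The tuple $p$ is an instance. Indeed, $|F_A-F_{A'}|\le d_L$ and $|F_B-F_{B'}|\le d_L$ everywhere, while
$$F_{A'}(0)\le F_A(0)=x,\qquad F_{B'}(0)\ge F_B(0)=x+d_H.$$
For $i\in C$, the likelihood ratio $dq_i/dp_i$ is $R_C'\circ F_C$ or $\check R_C'\circ F_C$. Hence $D(q_i\|p_i)=H(R_C)$, and $I(q)<E^*+\eta$.

At a point $t\in[-1,1]$ with $F_A(t)=y$,
$$G_A(t)-G_{A'}(t)=R_A(y)+R_{A'}(\min\{1,1+d_L-y\})-1.$$
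Every $y\in[0,1]$ occurs, so $d_{KS}(G_A,G_{A'})\ge U(R_A,R_{A'})$. Evaluating $G_{B'}-G_B$ where $1-F_B(t)=y$ gives the corresponding bound for $B$.

The distances of $q$ therefore satisfy the hypothesis of Proposition 1(b). So do those of every tuple in a weak neighborhood of $q$. Every linkage fails when $\hat p$ lies in this neighborhood, and Sanov's theorem completes the proof. □

**Theorem 4.2.** *For all cluster sizes and all $0\le d_L<d_{th}<d_H\le1$, the worst-case exponent of UPGMA equals $E^*$, and that of every linkage is at most $E^*$.*

*Proof.* Combine Propositions 4 and 5, and let $\eta\to0$. □

### 4.3. Tightness of the Explicit Bounds

**Theorem 4.3.** *Suppose the two smallest true clusters both have size $m\ge2$, and $d_H<1/3$. For each linkage in Table 1 and every threshold, its value $b$ in (7) satisfies*
$$b\le E\le\frac{b}{1-9d_H^2}.$$

*Proof.* The lower bound is Theorem 4.1. For the upper bound, take a pattern on the two smallest clusters, and place the others as in Proposition 5. Give $A',A,B,B'$ the distributions $\pi_\theta$ with
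$$\theta=-\tfrac{d_H}2-d_L,\quad-\tfrac{d_H}2,\quad\tfrac{d_H}2,\quad\tfrac{d_H}2+d_L,$$
respectively. We obtain $q$ by displacing these parameters.

Let $w^\pm(s)\in\mathbb R^s$ be the uniform probability vector where Table 1 lists $1/s$, a coordinate vector where it lists $1$, and $\omega$ for WPGMA. Then $\|w^\pm(s)\|^2=\sigma^\pm(s)$. For $c>0$, consider the following moves of $\mathcal P_k$ and their mirror images for $\mathcal P_l$.

- *Move $0$:* $A'$ is empty, and $A$ moves toward the other cluster by $cw^-(m)$.
- *Move $j\in\{1,2,3\}$:* $A$ is a singleton and moves toward the other cluster by $jc$, while $A'$ moves away by $cw^+(m-1)$.

Select the row below whose term attains the minimum in (7), and take $c$ slightly above $c_0$.

| Term | Moves of $\mathcal P_k,\mathcal P_l$ | $c_0$ | $d(A,A')$ | $d(A,B)$ |
|---|---|---|---|---|
| 1 | $1$, none | $u/(1+\rho)$ | $d_L+(1+\rho)c$ | not needed |
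| 2 | $0,0$ | $v/(2\tau)$ | not needed | $d_H-2\tau c$ |
| 3 | $2,0$ | $\Delta/(4+\rho+\tau)$ | $d_L+(2+\rho)c$ | $d_H-(2+\tau)c$ |
| 4 | $3,3$ | $\Delta/(9+\rho)$ | $d_L+(3+\rho)c$ | $d_H-6c$ |

At $c=c_0$, the squared displacements sum to $b/2\le2\Delta^2/9$. Each displacement is thus below $\Delta/2$. The two clusters do not cross, and all parameters satisfy $|\theta|\le3d_H/2$. In this range, Taylor's theorem gives
$$D(\pi_{\theta'}\|\pi_\theta)\le\frac{2(\theta'-\theta)^2}{1-9d_H^2}.$$
By Sanov's theorem and the limit $c\downarrow c_0$, it remains to show that the algorithm fails on a neighborhood of $q$.

Suppose it succeeds at $q$, so that no merge crosses true clusters. For CLINK in row 1 this is impossible, since two members of $\mathcal P_k$ are more than $d_{th}$ apart. In the remaining cases of rows 1, 3 and 4, every displaced block has diameter below $jc$, whereas the singleton is at least $jc$ from the rest of its true cluster. By (4), these blocks are completed before a singleton $A$ or $B$ merges. In row 2, the blocks are complete at termination.

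For WPGMA, the displacements within a block are proportional to $1,1,2,4,\dots$. The two equal points merge first. Each further point is closer to all of its predecessors than to its successor, so the points are absorbed in increasing order. The resulting weights are $\omega$. For the other three linkages, the order inside a block is irrelevant.

The completed blocks therefore have the dissimilarities in the table, with $d(B,B')=d(A,A')$ in row 4. In row 1, $A$ cannot join $A'$. In row 2, the algorithm cannot stop. In rows 3 and 4, $A$ and $B$ are strictly closer than the pairs that must still merge within these two true clusters. Each is a contradiction. All comparisons used are strict, so the argument also applies near $q$. □

### 4.4. Beyond Linkage-Based Algorithms

The constant $4/9$ comes from two atypical sequences that merge with each other. This can be prevented by forming cluster cores first and attaching the remaining points afterward, an idea familiar from density-based clustering [11].

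The *two-stage algorithm* runs SLINK with threshold $d_L+\Delta/4$ and keeps the clusters with at least $16$ members as cores. It then assigns each remaining sequence to the core at the smallest mean distance.

**Theorem 4.4.** *If $31\le m\le\min_kM_k$, the two-stage algorithm satisfies (8) with*
$$b=\frac{\Delta^2}{2+1/(m-15)}.$$
*If $d_L+d_H\le1$, no algorithm guarantees an exponent above $-\frac12\log(1-\Delta^2)=\Delta^2/2+O(\Delta^4)$ for all problems with cluster sizes at least $m$.*

*Proof.* Suppose $2Z_m<b$. Then $\epsilon_i+\epsilon_j<\Delta/\sqrt2<3\Delta/4$ for $i\ne j$, so the first stage makes no merge across true clusters. Since $Z_m<\Delta^2/4$, at most $15$ sequences have $\epsilon_i>\Delta/8$. The other members of each $\mathcal P_k$ lie in one core $C_k$, of size at least $m-15$, and there are no further cores.

If $i\in\mathcal P_k\setminus C_k$ is assigned to $C_l$ with $l\ne k$, then (3) gives
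$$\Delta\le2\epsilon_i+\frac{\|C_k\|_{m-15}+\|C_l\|_{m-15}}{\sqrt{m-15}}\le\sqrt{\Big(4+\frac2{m-15}\Big)Z_m}<\Delta.$$
Hence the output is correct, and Proposition 3 gives the bound.

For the converse, draw $m$ sequences from each of $\pi_{-\Delta/2-d_L}$ and $\pi_{\Delta/2+d_L}$, and one more from either $\pi_{-\Delta/2}$ or $\pi_{\Delta/2}$. Both choices are instances, with different true partitions. A clustering algorithm thus yields a test between $\pi_{-\Delta/2}$ and $\pi_{\Delta/2}$. By Chernoff's theorem [9], the larger of its two error probabilities has exponent at most their Chernoff information, which is $-\frac12\log(1-\Delta^2)$. □

## 5. NUMERICAL RESULTS

Table 2 evaluates (7). A best threshold equalizes its first two terms, that is, $u/v=\sqrt{(1+\rho)/(2\tau)}$. The value $m=5$ is the cluster size in the experiments of [1].

**Table 2:** Guaranteed exponents divided by $\Delta^2$

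| | $m=5$, midpoint threshold | $m=5$, best threshold | $m\to\infty$, best threshold |
|---|---|---|---|
| Bound (1), from [1] | 0.125 | 0.125 | $1/8$ |
| [1] combined with [4] | 0.250 | 0.250 | $1/4$ |
| SLINK | 0.250 | 0.312 | $6-4\sqrt2$ |
| CLINK | 0.250 | 0.385 | $2/5$ |
| WPGMA | 0.372 | 0.427 | $3/7$ |
| UPGMA | 0.400 | 0.432 | $4/9$ |
| Two-stage | n/a | n/a | $1/2$ |

By Theorem 4.3, for large clusters of equal size and $d_H\le0.06$, the true worst-case exponents at the best thresholds increase strictly from SLINK to CLINK to WPGMA to UPGMA. This ranking concerns the worst case, and individual instances may order the linkages differently. The CLINK row also confirms, in the worst-case sense, the suggestion in [1] that CLINK benefits from a larger threshold: for $m=5$, the value $0.385$ is attained at $d_{th}=d_L+2\Delta/3$.
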